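\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cut}{\varepsilon_{\mathrm{cut}}}
\newcommand{\Tab}{T_{\mathrm{abrupt}}}
\newcommand{\Tgr}{T_{\mathrm{gradual}}}

\title{A Short Regret Analysis of Adaptive-Reset Bandits via the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhuang, Yang and Chen bounded the regret of their \textsc{Aging Bandit with Adaptive Reset} algorithm by $\cO(\sqrt{T\log T}+T^{1-d/3}(\log T)^{3/2})$ when the expected rewards move by at most $T^{-d}$ per slot, apart from a fixed number of jumps. We give a short, self-contained proof. The original analysis follows the monitored arms through a hierarchy of blocks and subblocks. We use only the fact that in any stretch of time one of the $K$ arms receives a $1/K$ share of the pulls. This confines the drifting means to $K$ short intervals until the next reset. The proof needs neither a bound on the detection delay nor an assumed regret bound for the base algorithm, and it lowers $(\log T)^{3/2}$ to $(\log T)^{1/3}$.
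\end{abstract}

\section{Introduction}\label{sec:intro}

A client that wants fresh content from an edge network must decide, slot by slot, which access node to ask. The benefit of asking a given node drifts over time and occasionally jumps. Zhuang, Yang and Chen~\cite{ZYC} model this choice as a non-stationary multi-armed bandit. Their \textsc{Aging Bandit with Adaptive Reset} (ABAR) algorithm runs the upper confidence bound (UCB) rule~\cite{ACF}, samples a monitoring arm on a fixed schedule, and restarts whenever the adaptive windowing (ADWIN) test~\cite{BG} reports a change. Their main result~\cite[Theorems~1 and~2]{ZYC} bounds the expected regret over $T$ slots by
\begin{align}\label{eq:old}
\cO\big(\sqrt{T\log T}+T^{1-d/3}(\log T)^{3/2}\big),
\end{align}
where $T^{-d}$ is the speed of the drift.

A proof must deal with three difficulties. (i) \textit{Unobserved drift}: an arm can move while it is not being pulled. (ii) \textit{Delayed detection}: after a jump, the algorithm keeps using outdated statistics for some time. (iii) \textit{Repeated learning}: each reset discards what has been learned.

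For piecewise-stationary rewards, restarting algorithms commonly force some exploration of every arm~\cite{CWKX,BKMS}. Mukherjee and Maillard~\cite{MM} avoid this when all arms jump together. These works do not treat drift.

The closest earlier analysis is that of Komiyama, Fouch\'e and Honda~\cite{KFH}, on whose algorithm ABAR is based. They handle coordinated jumps and coordinated drift separately. Both of their bounds rest on \textit{monitoring consistency}, the property that designated arms are sampled regularly. The proof in~\cite{ZYC} carries this method over to mixed changes. It chains estimates across subblocks and doubling blocks, makes a second such computation to bound the detection delay, and then decomposes the regret on four kinds of intervals. We know of no other proof of~\eqref{eq:old}.

\subsection{Contributions}

\begin{compactenum}[(i)]
\item \textbf{A Covering Argument for the Drift.}
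We label each slot by an arm that is pulled often near it. Slots with the same label have nearly the same means, and there are only $K$ labels. This bounds the drift without any use of the monitoring schedule (Lemma~\ref{lem:drift}), and it is the main new step.

\item \textbf{One Regret Estimate for Both Kinds of Change.}
A jump that stays undetected for long is no larger than a constant times the drift bound. Hence a single inequality (Lemma~\ref{lem:epoch}) covers every interval between resets. We prove it directly, whereas~\cite{ZYC} assumes a regret bound for UCB under drift. The only result we quote is Hoeffding's lemma.

\item \textbf{Stronger Guarantees.}
We obtain both theorems of~\cite{ZYC} for all $d>0$, with $(\log T)^{1/3}$ in place of $(\log T)^{3/2}$. The bound for gradual changes holds even with monitoring switched off.
\end{compactenum}

The remaining ingredients are known. Comparing subwindows through the ADWIN test, measuring regret by the gaps at the last reset, and counting resets from the slack in the threshold all come from~\cite{KFH,ZYC}. So does the idea that monitoring the most-pulled arm is cheap. The optimism argument is that of~\cite{ACF}. The principle that an undetected change costs little appears, for a single data stream, in~\cite{KFH} and~\cite{GIZ}.

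\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $(r,e]$ for the set of slots $t$ with $r<t\le e$. The maximum norm is $\|\cdot\|$, logarithms are natural, and
\begin{align*}
L=\tfrac12\log(T^3).
\end{align*}
We take $K,T\ge2$, so $L\ge1$. As in~\cite{ZYC}, $\cO(\cdot)$ treats the number of arms, the number of jumps and the constants in the assumptions as fixed.

Sections~\ref{sec:model} and~\ref{sec:alg} describe the model and the algorithm. Section~\ref{sec:prelim} lists the assumptions, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:hoeffding}--\ref{app:main}.

\section{Problem Formulation}\label{sec:model}

\subsection{Bandit Model}
The theorems of~\cite{ZYC} concern one client, one server and $K$ access nodes, which are the arms. Let $\cF_t$ be the history up to the end of slot $t$. In slot $t\in[T]$ the client pulls an arm $I(t)$ and receives a reward $x_t\in[0,1]$ with
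\begin{align*}
\E[x_t\mid\cF_{t-1}]=\mu_{I(t),t}.
\end{align*}
Both $I(t)$ and $\mu_t=(\mu_{1,t},\dots,\mu_{K,t})\in[0,1]^K$ are $\cF_{t-1}$-measurable, so the means may be random and may depend on the past. The range $[0,1]$ is that of the concentration bound~\cite[Lemma~1]{ZYC} used for both theorems there. Unbounded age-based rewards are covered by neither analysis.

For a set $A$ of slots, $n_i(A)$ is the number of pulls of arm $i$ in $A$. When it is positive, $\hat\mu_i(A)$ and $\bar\mu_i(A)$ are the averages of $x_t$ and of $\mu_{i,t}$ over these pulls.

\subsection{Regret}
The regret on $A$ is
\begin{align*}
\Reg(A)=\sum_{t\in A}\Big(\max_i\mu_{i,t}-\mu_{I(t),t}\Big).
\end{align*}
Each term lies in $[0,1]$.

\section{The ABAR Algorithm}\label{sec:alg}

We recall~\cite[Algorithm~2]{ZYC} with confidence level $\delta=T^{-3}$ and an integer monitoring parameter $N\ge1$. Its resets divide $[T]$ into intervals, which we call \textit{epochs}. In an epoch $(r,e]$ the algorithm uses only the rewards received after slot $r$, and slot $t$ has local time $u=t-r$.

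\paragraph{Adaptive windowing with reset}
After slot $t$, the algorithm examines each split of the window $(r,t]$ into consecutive intervals $W_1,W_2$, and each arm $i$ pulled in both. It resets if, for one of these choices,
\begin{align}\label{eq:test}
|\hat\mu_i(W_1)-\hat\mu_i(W_2)|\ge\cut\triangleq\sqrt{\frac{L}{n_i(W_1)}}+\sqrt{\frac{L}{n_i(W_2)}}.
\end{align}
Otherwise we say that the window \textit{passes}. Thus $(r,t]$ passes whenever $t<e$.

\paragraph{Periodic monitoring}
An epoch is divided into blocks $l=1,2,\dots$, where block $l$ has $2^{l-1}$ subblocks of $KN$ slots. In block $l\ge2$, the monitoring arm $i^{(l-1)}$ is pulled when $u\equiv0\pmod K$. In the last subblock of such a block, the next monitoring arm $i^{(l)}$ is pulled when $u\equiv1\pmod K$.

All other slots are \textit{UCB slots}. In these the algorithm pulls an arm with the largest index
\begin{align}\label{eq:index}
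\hat\mu_i(A)+\sqrt{\frac{2\log u}{n_i(A)}},\qquad A=(r,t-1],
\end{align}
where the index is infinite if $n_i(A)=0$.\footnote{Our proofs apply equally with $\log t$ in place of $\log u$, since $u\le t\le T$.} The arm $i^{(l)}$ is one with the most pulls in UCB slots of the epoch so far. It is selected at the end of block $1$ if $l=1$, and just before the last subblock of block $l$ otherwise.

We need one fact about this schedule.

\begin{observation}[Cost of monitoring]\label{obs:monitor}
In any epoch, the number of pulls of an arm is at most $13$ times its number of pulls in UCB slots.
\end{observation}
\begin{proof}
If the arm is ever selected for monitoring, let $l$ be the last index for which it is $i^{(l)}$. Blocks $1$ and $l$ supply $KN+(2^{l-1}-1)(K-1)N\ge2^{l-2}KN$ UCB slots before that selection. The arm was therefore pulled in at least $2^{l-2}N$ UCB slots. Its monitoring pulls number at most $\sum_{k=1}^{l}(2^k+1)N\le12\cdot2^{l-2}N$.
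\end{proof}

\section{Preliminaries: Definitions and Assumptions}\label{sec:prelim}

Fix a drift speed $b\in(0,1)$. All assumptions are to hold almost surely.

\begin{definition}[Change Points]
A slot $\tau$ is a \textit{change point} if $\|\mu_{\tau+1}-\mu_\tau\|>b$. An interval \textit{spans} $\tau$ if it contains both $\tau$ and $\tau+1$. It is \textit{gradual} if it spans no change point.
\end{definition}

\begin{assumption}\label{as:M}
There are $M$ change points $T_1<\dots<T_M$.
\end{assumption}

\begin{assumption}[Globally gradual changes]\label{as:global}
There is $c_g\in(0,1]$ such that $|\mu_{i,t}-\mu_{i,s}|\ge c_g\|\mu_t-\mu_s\|$ for every arm $i$ and all $s,t$ in a common gradual interval.
\end{assumption}

These are Assumption~1 and Definition~10 of~\cite{ZYC}. The second is not repeated in the theorem statements there, but both proofs use it through Lemma~2 of that paper. The bounds are false without it (Appendix~\ref{app:examples}).

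The next three assumptions are needed only for abrupt changes.

\begin{definition}[Jump Size]
Let $\cK_m$ be the set of arms $i$ with $|\mu_{i,T_m+1}-\mu_{i,T_m}|>b$, and let $\epsilon_m$ be the smallest of these jumps.
\end{definition}

\begin{assumption}\label{as:one}
No epoch spans two change points.
\end{assumption}

This expresses Assumption~3 of~\cite{ZYC}, under which each change point has its own reset before the next one occurs.

\begin{assumption}\label{as:size}
There are constants $c_a,c_u$ and numbers $0<U_m\le N/16$ such that $\|\mu_{T_m+1}-\mu_{T_m}\|\le c_a\epsilon_m$ and
\begin{align}\label{eq:size}
\sqrt{\frac{L}{U_m}}\le\epsilon_m\le c_u\bigg(\sqrt{\frac{L}{U_m}}+6bKN+2\sqrt{\frac LN}+b\bigg).
\end{align}
\end{assumption}

The condition with $c_a$ follows from~\cite[Definition~11]{ZYC}, because arms outside $\cK_m$ move by at most $b<\epsilon_m$. The lower bound in~\eqref{eq:size} is weaker than the detectability condition that introduces $U_m$~\cite[Definition~9]{ZYC}. The upper bound is~\cite[Assumption~5]{ZYC}.

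\begin{assumption}[A jumping arm is monitored]\label{as:monitor}
If an epoch $(r,e]$ spans $T_m$ and $e>T_m+32KU_m$, then some arm of $\cK_m$ is pulled at least $16U_m$ times in each of $(r,T_m]$ and $(T_m,T_m+32KU_m]$.
\end{assumption}

Assumption~2 of~\cite{ZYC} asks that a monitoring arm jump. It enters the proof in~\cite[Appendix~C]{ZYC} through exactly these two counts, with the stricter $16KU_m$ in place of $32KU_m$. The counts hold whenever an arm of $\cK_m$ remains a monitoring arm during those slots. Indeed, such an arm had at least $N\ge16U_m$ pulls when it was selected. It then receives at least $32U_m-2\ge16U_m$ more, since \eqref{eq:size} gives $U_m\ge1$. If the jumping arm is allowed to leave monitoring at the moment of its jump, the regret can be linear (Appendix~\ref{app:examples}).

\section{Regret Bounds}\label{sec:main}

Let $\Tgr$ be the union of the gradual epochs and $\Tab$ the union of the others. These correspond to the gradual and abrupt reset intervals of~\cite{ZYC}. Put
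\begin{gather*}
\theta=(bKL)^{1/3},\qquad G=\frac{11K\theta}{c_g},\\
B=\sqrt{(M+1)KLT}+GT.
\end{gather*}
For $b=T^{-d}$ with $d>0$,
\begin{align}\label{eq:rate}
B+K\sqrt T=\cO\big(\sqrt{T\log T}+T^{1-d/3}(\log T)^{1/3}\big).
\end{align}

\begin{theorem}[Regret with abrupt changes]\label{th:abrupt}
Let Assumptions~\ref{as:M}--\ref{as:monitor} hold, and let $N\le c_N(bK)^{-2/3}$. Then
\begin{align*}
\E[\Reg(\Tab)]\le\E[\Reg([T])]\le CB+28K\sqrt T,
\end{align*}
where $C$ depends only on $c_a$, $c_u$ and $c_N$.
\end{theorem}

\begin{theorem}[Regret in gradual epochs]\label{th:gradual}
Let Assumptions~\ref{as:M} and~\ref{as:global} hold. Then, for every $N\ge1$,
\begin{align*}
\E[\Reg(\Tgr)]\le119B+28K\sqrt T.
\end{align*}
\end{theorem}

\noindent\textit{Roadmap.} Both theorems are proved in Appendix~\ref{app:main}. Outside an event of small probability (Lemma~\ref{lem:hoeffding}), the following hold.
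\begin{compactenum}[(i)]
\item The means move by at most $G$ on any gradual part of an epoch (Lemma~\ref{lem:drift}). A jump adds little, because it is either $\cO(G)$ or soon followed by the end of the epoch (Lemma~\ref{lem:jump}).
\item The regret of an epoch $E$ is controlled by the displacement of the means and by $\sqrt{KL|E|}$ (Lemma~\ref{lem:epoch}).
\item The terms $\sqrt{KL|E|}$ sum to at most $B$ (Lemma~\ref{lem:length}).
\end{compactenum}

\begin{remark}
By~\eqref{eq:rate}, these theorems imply Theorems~1 and~2 of~\cite{ZYC}. We do not use the drift-tolerance hypothesis~\cite[Assumption~4]{ZYC} or a lower bound on $N$ of order $(bK)^{-2/3}$. Taking $N=T$ in Theorem~\ref{th:gradual} removes monitoring altogether. The price of the covering argument is a factor $K$ in $G$, where the chain of blocks in~\cite{ZYC} has a factor $\log T$.
\end{remark}

\begin{remark}
Suppose that $N$ has exact order $(bK)^{-2/3}$, and that an arm of $\cK_m$ remains a monitoring arm for $2KN$ slots after $T_m$ or until the epoch ends. Then \eqref{eq:size} can be dropped, with $(\log T)^{1/2}$ replacing $(\log T)^{1/3}$ in the rate. If $\epsilon_m\ge4\sqrt{L/N}$, then \eqref{eq:size} holds with $U_m=L/\epsilon_m^2$ and $c_u=1$. Otherwise the cost $\epsilon_mD$ of the jump in~\eqref{eq:jump} is at most $4T\sqrt{L/N}=\cO(T^{1-d/3}\sqrt{\log T})$.
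\end{remark}

\section{Conclusion}\label{sec:concl}
Under coordinated drift, the ADWIN test keeps all the means nearly constant between resets and jumps, however the arms are chosen. With this fact, the regret bounds for ABAR follow from the usual analysis of UCB and a count of the resets. We leave open whether the factor $K$ from the covering argument can be avoided, and how to treat several clients or unbounded rewards.

\begin{thebibliography}{9}
\bibitem{ZYC} Y.~Zhuang, K.~Yang, and X.~Chen, ``Adaptive requesting in decentralized edge networks via non-stationary bandits,'' arXiv:2601.08760, 2026.
\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.
\bibitem{BG} A.~Bifet and R.~Gavald\`a, ``Learning from time-changing data with adaptive windowing,'' in \emph{Proc. SIAM Int. Conf. Data Mining}, 2007.
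\bibitem{CWKX} Y.~Cao, Z.~Wen, B.~Kveton, and Y.~Xie, ``Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{BKMS} L.~Besson, E.~Kaufmann, O.-A.~Maillard, and J.~Seznec, ``Efficient change-point detection for tackling piecewise-stationary bandits,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{MM} S.~Mukherjee and O.-A.~Maillard, ``Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits,'' arXiv:1905.13159, 2019.
\bibitem{KFH} J.~Komiyama, E.~Fouch\'e, and J.~Honda, ``Finite-time analysis of globally nonstationary multi-armed bandits,'' \emph{J. Mach. Learn. Res.}, vol.~25, no.~112, pp.~1--56, 2024.
\bibitem{GIZ} T.~Gafni, G.~Iyengar, and A.~Zeevi, ``The cost of learning under multiple change points,'' arXiv:2602.11406, 2026.
\bibitem{H} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
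\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:hoeffding}}\label{app:hoeffding}

Let $Z_{i,r,n}$ be the sum of $x_t-\mu_{i,t}$ over the first $n$ pulls of arm $i$ after slot $r$, or over all such pulls if there are fewer. Let $\cX$ be the event that
\begin{align*}
|\hat\mu_i(A)-\bar\mu_i(A)|\le\tfrac{11}{12}\sqrt{L/n_i(A)}
\end{align*}
for all arms $i$ and intervals $A$ with $n_i(A)\ge1$.

\begin{lemma}[Concentration]\label{lem:hoeffding}
For $a>0$ and either sign,
\begin{align}\label{eq:hoeffding}
\Pr\big(\pm Z_{i,r,n}\ge\sqrt{an}\mid\cF_r\big)\le e^{-2a}.
\end{align}
Moreover, $\Pr(\cX^c)\le2K/\sqrt T$.
\end{lemma}
\begin{proof}
Hoeffding's lemma~\cite{H} states that $\E[e^{\lambda(Y-\E Y)}]\le e^{\lambda^2/8}$ for real $\lambda$ and any random variable $Y\in[0,1]$. Let $\xi_s$ indicate that slot $s$ is counted in $Z_{i,r,n}$. It is $\cF_{s-1}$-measurable, so
\begin{align*}
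\exp\sum_{s=r+1}^{t}\xi_s\big(\lambda(x_s-\mu_{i,s})-\lambda^2/8\big)
\end{align*}
is a supermartingale. Since $\sum_s\xi_s\le n$, we get $\E[e^{\lambda Z_{i,r,n}}\mid\cF_r]\le e^{\lambda^2n/8}$. Markov's inequality with $\lambda=\pm4\sqrt{a/n}$ gives~\eqref{eq:hoeffding}.

For $A=(r,t]$ and $n=n_i(A)$ we have $\hat\mu_i(A)-\bar\mu_i(A)=Z_{i,r,n}/n$. Take $a=(\frac{11}{12})^2L\ge\frac54\log T$, and sum~\eqref{eq:hoeffding} over the $2KT^2$ choices of sign, $i$, $r$ and $n$.
\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}

\begin{lemma}[Drift within an epoch]\label{lem:drift}
Let Assumption~\ref{as:global} hold. On $\cX$, if $J$ is a gradual interval inside an epoch, then $\|\mu_t-\mu_s\|\le G$ for all $s,t\in J$.
\end{lemma}
\begin{proof}
Let the epoch be $(r,e]$, and put $W=(r,e-1]$.

\textit{Every interval agrees with $W$.} Let $A$ be an initial or final segment of a window $P$ that passes. Put $n=n_i(A)\ge1$ and $n'=n_i(P\setminus A)$. Since $\hat\mu_i(P)$ is a weighted average of $\hat\mu_i(A)$ and $\hat\mu_i(P\setminus A)$,
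\begin{align*}
|\hat\mu_i(A)-\hat\mu_i(P)|\le\frac{n'}{n+n'}\bigg(\sqrt{\frac Ln}+\sqrt{\frac L{n'}}\bigg)\le\frac32\sqrt{\frac Ln}.
\end{align*}
(If $n'=0$, the left side is zero.) Any interval $A\subseteq W$ is a final segment of $(r,\max A]$, which in turn is an initial segment of $W$. Applying the bound twice and using $\cX$ gives
\begin{align}\label{eq:anchor}
|\bar\mu_i(A)-\hat\mu_i(W)|\le4\sqrt{L/n_i(A)}.
\end{align}

\textit{Labelling the slots.} Let $h=\lceil\theta/b\rceil$, so that $b(h-1)\le\theta$ and $\sqrt{KL/h}\le\theta$. If $|J|\le h$, the means move by at most $\theta\le G$ on $J$. Otherwise each $t\in J\cap W$ lies in an interval $A\subseteq J\cap W$ of $h$ slots. Some arm $i$ is pulled at least $h/K$ times in $A$, and we give $t$ the label $i$. By~\eqref{eq:anchor},
\begin{align*}
|\mu_{i,t}-\hat\mu_i(W)|\le b(h-1)+4\sqrt{KL/h}\le5\theta.
\end{align*}
Two slots $s,t$ with the same label $i$ thus satisfy $|\mu_{i,t}-\mu_{i,s}|\le10\theta$. By Assumption~\ref{as:global}, $\|\mu_t-\mu_s\|\le10\theta/c_g$.

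\textit{Covering.} Fix any arm $k$. The values $\mu_{k,t}$ for $t\in J\cap W$ lie in at most $K$ real intervals of length $10\theta/c_g$, one for each label. Let $v_-$ and $v_+$ be the smallest and largest value. Consecutive values differ by at most $b$, so these intervals, widened by $b/2$ at each end, cover $[v_--b/2,\,v_++b/2]$. As $b\le\theta$,
\begin{align*}
v_+-v_-+b\le K(10\theta/c_g+b)\le G.
\end{align*}
Adding the slot $e$, if it lies in $J$, increases the range $v_+-v_-$ by at most $b$.
\end{proof}

\section{Proof of Lemma~\ref{lem:jump}}

For a slot $t$ in an epoch $(r,e]$, define the displacement
\begin{align*}
\omega_t=\max_{r<s\le t}\|\mu_s-\mu_{r+1}\|.
\end{align*}

\begin{lemma}[Cost of a jump]\label{lem:jump}
Under the hypotheses of Theorem~\ref{th:abrupt}, there is $C_0$ depending only on $c_a,c_u,c_N$ such that, on $\cX$, every epoch $E$ satisfies
\begin{align*}
\sum_{t\in E}\omega_t\le C_0\big(G|E|+\sqrt{KL|E|}\big).
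\end{align*}
\end{lemma}
\begin{proof}
If $E=(r,e]$ is gradual, then $\omega_t\le G$ by Lemma~\ref{lem:drift}. Otherwise it spans exactly one change point $T_m$. Put $D=e-T_m$. Lemma~\ref{lem:drift} applies on each side of the jump, so
\begin{align}\label{eq:jump}
\sum_{t\in E}\omega_t\le2G|E|+c_a\epsilon_mD.
\end{align}

Suppose that $D\le32KU_m$. We have $N\ge16U_m$ and $b\le bKN\le c_N\theta$, so \eqref{eq:size} gives
\begin{align*}
\epsilon_m\le c_u\big(\tfrac32\sqrt{L/U_m}+7c_N\theta\big)\le c_u\big(9\sqrt{KL/D}+c_NG\big).
\end{align*}

Suppose instead that $D>32KU_m$. Take the arm $i$ and the two intervals $W_1,W_2$ of Assumption~\ref{as:monitor}. The window $W_1\cup W_2$ passes, and for this split $\cut\le\frac12\sqrt{L/U_m}\le\epsilon_m/2$. By Lemma~\ref{lem:drift} and $\cX$,
\begin{align*}
\epsilon_m&\le2G+|\bar\mu_i(W_1)-\bar\mu_i(W_2)|\\
&\le2G+\big(1+\tfrac{11}{12}\big)\cut\le2G+\tfrac{23}{24}\epsilon_m.
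\end{align*}
Hence $\epsilon_m\le48G$.

In either case, insert the bound into~\eqref{eq:jump} and use $D\le|E|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:epoch}}

In an epoch $E=(r,e]$, let $i^*$ be the first arm maximizing $\mu_{i,r+1}$. Call $t\in E$ \textit{unlucky} if $i^*$ has been pulled in $A=(r,t-1]$ and its index~\eqref{eq:index} is below $\bar\mu_{i^*}(A)$. Let $F_E$ be the number of unlucky slots in $E$, and $S$ the number of epochs.

\begin{lemma}[Regret within an epoch]\label{lem:epoch}
We have $\E[\sum_EF_E]\le\E[S]$. On $\cX$, every epoch $E$ satisfies
\begin{align*}
\Reg(E)\le28\sum_{t\in E}\omega_t+78\sqrt{KL|E|}+13F_E.
\end{align*}
\end{lemma}
\begin{proof}
Both $i^*$ and the event that an epoch starts at $r+1$ are $\cF_r$-measurable. If slot $r+u$ of that epoch is unlucky, then $-Z_{i^*,r,n}\ge\sqrt{2n\log u}$ for some $1\le n<u$. By~\eqref{eq:hoeffding}, the conditional expectation of $F_E$ is at most $\sum_{u\ge2}u\cdot u^{-4}<1$. Summing over $r$ proves the first claim.

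Put $\Delta_i=\mu_{i^*,r+1}-\mu_{i,r+1}$. Consider a UCB slot $t$ in which arm $i$ is pulled for the $n$-th time in $E$. If $n\ge2$, then all indices are finite. If also $t$ is not unlucky, the index of $i^*$ is at least $\mu_{i^*,r+1}-\omega_t$. On $\cX$, the index of $i$ exceeds $\mu_{i,r+1}+\omega_t$ by at most
\begin{align*}
\Big(\tfrac{11}{12}+\sqrt{\tfrac43}\Big)\sqrt{L/(n-1)}\le3\sqrt{L/n}.
\end{align*}
Therefore $\Delta_i\le2\omega_t+3\sqrt{L/n}$. This is trivially true for $n=1$ as well, and in unlucky slots we use $\Delta_i\le1$.

Over all pulls in $E$, the terms $n^{-1/2}$ sum to at most $2\sum_i\sqrt{n_i(E)}\le2\sqrt{K|E|}$. Summing over the UCB slots and applying Observation~\ref{obs:monitor} gives
\begin{align*}
\sum_{t\in E}\Delta_{I(t)}\le13\Big(2\sum_{t\in E}\omega_t+6\sqrt{KL|E|}+F_E\Big).
\end{align*}
Finally, the regret in slot $t$ is at most $\Delta_{I(t)}+2\omega_t$.
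\end{proof}

\section{Proof of Lemma~\ref{lem:length}}

\begin{lemma}[Cost of the resets]\label{lem:length}
Let Assumption~\ref{as:M} hold. On $\cX$, we have $S\le\sum_E\sqrt{KL|E|}\le B$.
\end{lemma}
\begin{proof}
Each term of the sum is at least $1$, which gives the first inequality. Suppose that a gradual epoch of length $\ell$ ends in a reset. For the arm and the split in~\eqref{eq:test}, the event $\cX$ gives
\begin{align*}
b\ell\ge|\bar\mu_i(W_1)-\bar\mu_i(W_2)|\ge\tfrac1{12}\cut\ge\tfrac16\sqrt{L/\ell}.
\end{align*}
So $\sqrt{L/\ell}\le(6bL)^{1/3}$, and hence $\sqrt{KL\ell}\le G\ell$. Such epochs contribute at most $GT$ in total. Every other epoch spans a change point or is the last one. By the Cauchy--Schwarz inequality, these contribute at most $\sqrt{(M+1)KLT}$.
\end{proof}

\section{Proof of Theorems~\ref{th:abrupt} and~\ref{th:gradual}}\label{app:main}

\begin{proof}
Let $A$ be a union of epochs, and suppose that $\sum_{t\in A}\omega_t\le V$ on $\cX$ for a deterministic $V$. Both $\Reg(A)$ and $S$ are at most $T$, so $\cX^c$ contributes at most $2K\sqrt T$ to the expectation of each. Lemmas~\ref{lem:epoch} and~\ref{lem:length} give
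\begin{align*}
\E[\Reg(A)]&\le28V+78B+13(B+2K\sqrt T)+2K\sqrt T\\
&=28V+91B+28K\sqrt T.
\end{align*}
For $A=[T]$, Lemmas~\ref{lem:jump} and~\ref{lem:length} allow $V=2C_0B$, which proves Theorem~\ref{th:abrupt}. For $A=\Tgr$, Lemma~\ref{lem:drift} allows $V=GT\le B$, which proves Theorem~\ref{th:gradual}.
\end{proof}

\section{On Assumptions~\ref{as:global} and~\ref{as:monitor}}\label{app:examples}

This appendix is not part of the proof. It shows why these two assumptions are taken in the form used by the proofs in~\cite{ZYC}. In both examples $K=2$, each reward equals its mean, ties favor arm~$1$, and $T$ is large.

\subsection{The drift must be coordinated}
Let $0<d<1$, $\mu_{1,t}=\frac12$ and $\mu_{2,t}=0$. No reset occurs, and arm~$2$ is pulled in at most $8\log T+1$ UCB slots. By Observation~\ref{obs:monitor}, some interval of $\Omega(T/\log T)$ slots contains no pull of arm~$2$. Raise its mean to $1$ at speed $b=T^{-d}$ at the start of this interval, and lower it again at the end. The run is unchanged and there is no change point, but the regret is $\Omega(T/\log T)$.

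\subsection{The jumping arm must stay monitored}
Let $b=T^{-1/4}$ and $N=\lfloor(2b)^{-2/3}\rfloor$, and start with both means equal to $\frac12$. UCB then chooses the arm with fewer pulls.

We claim that $i^{(l)}\ne i^{(l-1)}$ for $l\ge2$, and that $i^{(l-1)}$ leads by $0$ or $2$ pulls at the end of block $l$. Block $1$ is shared equally. By induction, the counts differ by at most $2$ at the start of block $l$. Since $i^{(l-1)}$ receives every even slot, it is chosen in at most two UCB slots of the block, after which its lead at even times stays at $0$ or $2$. Block $l$ has at least $N$ more UCB slots than blocks $2,\dots,l-1$ together. So the other arm becomes $i^{(l)}$, and the last subblock is shared equally. This proves the claim.

Choose a block $l$ with $i^{(l)}=1$ and last slot $\tau\in[T/10,T/2]$. Put $n=n_1([\tau])\in\{\tau/2-1,\tau/2\}$ and $\gamma=2\sqrt{L/n}\le b$. After $\tau$, let the means be $(\frac12+\gamma,\,1)$. The only change point is $\tau$, and only the monitoring arm $i^{(l-1)}=2$ jumps. Assumptions~\ref{as:M}--\ref{as:size} hold with $U_1=16L$ and $c_u=2$.

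After $s$ further pulls of arm~$1$, its index exceeds that of arm~$2$ by at least
\begin{align*}
\frac{s}{n+s}\Big(\gamma-\sqrt{2\log T/n}\Big)\ge0.
\end{align*}
So only arm~$1$ is pulled until the next reset. The split at $\tau$ forces this reset by $s=n$, before the last subblock of block $l+1$. For $s\le n/4$, however, the two averages in any split differ by at most
\begin{align*}
\gamma\min\{1,s/n_1(W_2)\}\le\sqrt{L/n_1(W_2)}<\cut.
\end{align*}
The regret is therefore at least $\frac n4(\frac12-\gamma)=\Omega(T)$.

\end{document}
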